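\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ldet}{ldet}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{Tridiagonal Maximum-Entropy Sampling with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum-entropy sampling (MESP) asks for the greatest order-$s$ principal minor of an order-$n$ covariance matrix $C$. It is NP-hard, but it is known to be polynomially solvable when $C=Q^{-1}$ with $Q$ tridiagonal. We ask whether this survives white measurement noise. Then $C=Q^{-1}+\sigma^2I$, and neither $C$ nor its inverse is sparse.

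It does survive. We give an exact $\mathcal{O}(s^2(n-s)^2)$ algorithm for every positive-definite tridiagonal $Q$ and every $\sigma$. Allowing nonzeros in the two corners of $Q$ makes the noisy problem NP-hard, although the noise-free problem stays easy. More generally, on a minor-closed class of support graphs for $Q$, the noisy problem is polynomially solvable if the class omits a star and a cycle, and it is NP-hard otherwise.

With unequal noise variances, the tridiagonal case is NP-hard as soon as the variances take two values. It stays solvable if the signal-to-noise ratio varies slowly enough, which covers masking by a constant correlation, and we determine the sharp rate of variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C$ be the covariance matrix of a Gaussian random vector indexed by $N_n:=[1,n]:=\{1,\ldots,n\}$, and let $s$ be an integer with $0<s<n$. We write $C[S,S]$ for the principal submatrix on $S$, $\ldet$ for $\log\det$, and $e_i$ for the $i$-th unit vector. The \emph{maximum-entropy sampling problem} of \cite{SW87} is
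\begin{equation}
z(C,s):=\max\left\{\ldet C[S,S] ~:~ S\subseteq N_n,~|S|=s\right\}.\tag{MESP}\label{MESP}
\end{equation}
The \emph{support graph} $G(A)$ of a symmetric matrix $A$ has an edge $ij$ whenever $i\neq j$ and $A_{ij}\neq0$. \ref{MESP} is NP-hard \cite{KLQ95}, even when $G(C)$ is a star \cite{Ohs24}; see \cite{FL22} for bounds, algorithms and applications.

Al-Thani and Lee \cite{ATL23} solved \ref{MESP} in polynomial time when $G(C)$ or $G(C^{-1})$ is a path, or a spider with a constant number of legs. Their dynamic program breaks a solution into connected pieces. Fampa and Lee \cite{FL26} lowered the running time for paths from $\mathcal{O}(n^5)$ to $\mathcal{O}(n^2)$, with the help of a Monge inequality. The model behind these results is a Gauss--Markov chain, which has a tridiagonal precision matrix $Q$ and is observed \emph{exactly}. In the experiments of \cite{ATL23}, multiples of the identity are added to a benchmark matrix to imitate uncorrelated noise. It is natural to do the same to their solvable cases:
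\begin{center}
\emph{For which support graphs $G(Q)$ is \ref{MESP} tractable for $C=Q^{-1}+\sigma^2I$?}
\end{center}
Already when $G(Q)$ is a path, both $C$ and $C^{-1}=\sigma^{-2}I-\sigma^{-4}(Q+\sigma^{-2}I)^{-1}$ have complete support graphs, so a solution has only one piece.

We work with a slightly more general problem. Given $Q\succ0$ and $d_1,\ldots,d_n>0$, let $Q_S:=Q+\sum_{i\in S}d_ie_ie_i^\top$, and consider
\begin{equation}
\max\left\{\det Q_S ~:~ S\subseteq N_n,~|S|=s\right\}.\tag{DDF}\label{DDF}
\end{equation}
This is a case of D-optimal data fusion (see \cite{LFL24}). It selects the $s$ measurements, with noise variances $1/d_i$, that have the greatest mutual information with the hidden vector. By Sylvester's determinant identity,
\begin{equation}\label{eq:sylv}
\det\left(Q^{-1}+\Diag(d)^{-1}\right)[S,S]=\frac{\det Q_S}{\det Q}\prod_{i\in S}\frac1{d_i}.
\end{equation}
So \ref{MESP} for $Q^{-1}+\sigma^2I$ is \ref{DDF} with every $d_i=\sigma^{-2}$. We take $Q$ and the noise variances as the input, and they are rational in all statements about complexity.

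For tridiagonal $Q$, \ref{DDF} is the problem of scheduling $s$ measurements for a time-varying scalar Kalman filter. Krause and Guestrin \cite{KG09} select observations optimally on chains, and on trees with few leaves, but they need each observation to reveal a variable of the chain exactly. Dance and Silander \cite{DS19} allow noise, and they prove that threshold policies are optimal for a time-invariant chain with priced observations and an infinite horizon. Exact finite-horizon methods use pruned tree search \cite{VZA12} or integer programming \cite{DWS23}, with no polynomial bound. We know of no earlier exact polynomial-time algorithm for \ref{DDF} with tridiagonal $Q$.

In Section \ref{sec:tri}, we give such an algorithm, with no restriction on $Q\succ 0$ or on $d$. Its value functions are piecewise linear, as in \cite{SS73}. The main point is that they have few pieces, because the partial solutions that can ever be optimal are totally ordered. This is in the spirit of the noncrossing property of minimizers in the Frenkel--Kontorova model \cite{ALD83}, but the Monge inequality that usually gives such a property is false here.

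In Section \ref{sec:spiders}, we extend the algorithm to spiders with a constant number of legs, and to all graphs that have no large star minor and no long cycle.

In Section \ref{sec:cycles}, we prove that noise makes cycles NP-hard. This leads to a complete answer to our question for minor-closed classes of graphs.

In Section \ref{sec:unequal}, we treat \ref{MESP} with unequal noise variances. We give a solvable case, apply it to masks, and show that our two positive results for tridiagonal $Q$ are both sharp.

\section{Tridiagonal precision matrices}\label{sec:tri}

For index sets $U$ and $V$ of equal cardinality, we write $U\preceq V$ if, for every $\ell$, the $\ell$-th least element of $U$ is at most the $\ell$-th least element of $V$. Equivalently, $|U\cap N_c|\geq|V\cap N_c|$ for all $c$. We write $U\prec V$ if also $U\neq V$. The smallest incomparable pair is $\{1,4\}$, $\{2,3\}$. Without noise, the Monge inequality of \cite{FL26} implies that replacing this pair by $\{1,3\}$, $\{2,4\}$ cannot decrease the product of the two minors. With noise, it can.

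\begin{example}
The matrix
\[
K:=\begin{pmatrix}9&3&3&3\\3&2&2&2\\3&2&3&3\\3&2&3&4\end{pmatrix}
\]
is a diagonal scaling of the Brownian covariance matrix $(\min\{i,j\})$, so its inverse is tridiagonal. For $C:=K+9I$, the minors on $\{1,4\}$ and $\{2,3\}$ have product $225\cdot128=28800$, while those on $\{1,3\}$ and $\{2,4\}$ have product $207\cdot139=28773$.
\end{example}

Nevertheless, we will see that \emph{optimal} sets are always comparable. By a \emph{Jacobi matrix}, we mean a positive-definite tridiagonal matrix whose entries next to the diagonal are negative. The inverse of such a matrix is entrywise positive. For any matrix $T$ indexed by an interval of $N_n$, we write $T_S:=T+\sum_{i\in S}d_ie_ie_i^\top$. Our first lemma says that moving the measurements of an optimal set away from one end of the chain increases the posterior variance at that end.

\begin{lemma}\label{lem:shift}
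Let $T$ be a Jacobi matrix indexed by $[p,q]$. Suppose that $V$ maximizes $\det T_V$ among the subsets of $[p,q]$ of its cardinality, and let $U\subseteq[p,q]$.
\begin{itemize}
\item[(i)] If $U\prec V$, then $(T_U^{-1})_{qq}>(T_V^{-1})_{qq}$.
\item[(ii)] If $V\prec U$, then $(T_U^{-1})_{pp}>(T_V^{-1})_{pp}$.
\end{itemize}
\end{lemma}

\begin{proof}
Reversing the indices exchanges the two parts, so we prove (i). For every $S$,
\[
1/(T_S^{-1})_{qq}=\min\{y^\top T_Sy ~:~ y_q=1\},
\]
and the unique minimizer is characterized by $(T_Sy)_i=0$ for $i\neq q$. Let $y$ be the minimizer for $S=V$. It is a positive multiple of $T_V^{-1}e_q$, so $y>0$. We claim that
\begin{equation}\label{eq:mono}
d_iy_i^2\leq d_jy_j^2\qquad\text{whenever } i<j,~ i\notin V,~ j\in V.
\end{equation}
Let $\Gamma:=(T_{V-j})^{-1}$. Adding an index $\ell$ to $V-j$ multiplies the determinant by $1+d_\ell\Gamma_{\ell\ell}$, so the optimality of $V$ gives $d_i\Gamma_{ii}\leq d_j\Gamma_{jj}$. Rows $p,\ldots,j-1$ of $T_V$ and of $T_{V-j}$ are the same, and they annihilate both $y$ and $\Gamma e_j$. These equations involve only coordinates $p,\ldots,j$, and they determine the earlier coordinates from coordinate $j$. Hence $y_i/y_j=\Gamma_{ij}/\Gamma_{jj}$, and
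\[
\frac{y_i^2}{y_j^2}=\frac{\Gamma_{ij}^2}{\Gamma_{jj}^2}\leq\frac{\Gamma_{ii}}{\Gamma_{jj}}\leq\frac{d_j}{d_i}.
\]
This proves \eqref{eq:mono}.

From $U\prec V$ we get $U\setminus V\prec V\setminus U$. Pairing the elements of these two sets in order and using \eqref{eq:mono},
\[
y^\top T_Uy-y^\top T_Vy=\sum_{i\in U\setminus V}d_iy_i^2-\sum_{j\in V\setminus U}d_jy_j^2\leq0.
\]
Finally, any $i\in U\setminus V$ has $i<q$ and $(T_Uy)_i=d_iy_i\neq0$, so $y$ is not the minimizer for $U$. Therefore $1/(T_U^{-1})_{qq}<y^\top T_Uy\leq y^\top T_Vy=1/(T_V^{-1})_{qq}$.
\end{proof}

Now let $Q$ be a Jacobi matrix, with $Q_{ii}=a_i$ and $Q_{i,i+1}=-b_i$. Fix $\bar\theta_n\geq0$ such that $Q-\bar\theta_ne_ne_n^\top\succ0$. (In this section $\bar\theta_n=0$ suffices; other values are needed in Section \ref{sec:spiders}.) With $b_0:=0$, define
\[
\bar\theta_{m-1}:=\frac{b_{m-1}^2}{a_m-\bar\theta_m}\quad(m=n,\ldots,1),\qquad \Theta_m:=\{\theta\in\mathbb{R} ~:~ 0\leq\theta\leq\bar\theta_m\}.
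\]
Eliminating the indices after $m$ from $Q-\bar\theta_ne_ne_n^\top$ leaves the Schur complement $Q[N_m,N_m]-\bar\theta_me_me_m^\top$. So $Q[N_m,N_m]-\theta e_me_m^\top$ is a Jacobi matrix for every $\theta\in\Theta_m$.

For $S\subseteq N_m$, let $P_m(S):=\det Q_S[N_m,N_m]$ and $P_{m-1}(S):=\det Q_S[N_{m-1},N_{m-1}]$, where an empty determinant is $1$. Let $\pi_m(S):=P_m(S)/P_{m-1}(S)$ be the last pivot. For $\theta\in\Theta_m$, let
\[
f_m(S,\theta):=\det\left(Q_S[N_m,N_m]-\theta e_me_m^\top\right)=P_{m-1}(S)\left(\pi_m(S)-\theta\right)>0 .
\]
The number $\theta$ stands for the whole effect of the later measurements on the first $m$ sites.

\begin{definition}
A set $S\subseteq N_m$ is \emph{$\theta$-optimal} in $N_m$ if it maximizes $f_m(\cdot,\theta)$ among the subsets of $N_m$ of its cardinality. It is \emph{efficient} in $N_m$ if it is $\theta$-optimal for some $\theta\in\Theta_m$.
\end{definition}

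For $T:=Q[N_m,N_m]-\theta e_me_m^\top$, we have $1/(T_S^{-1})_{mm}=\pi_m(S)-\theta$. So Lemma \ref{lem:shift}(i) and the formula for $f_m$ give the following fact.
\begin{equation}\tag{$*$}\label{star}
\parbox{0.85\textwidth}{If $V$ is efficient in $N_m$ and $U\prec V$, then $\pi_m(U)<\pi_m(V)$, and hence $f_m(V,\theta)/f_m(U,\theta)$ is strictly increasing in $\theta\in\Theta_m$.}
\end{equation}

We also need to split the chain. Fix $1\leq c<m$, and let $N':=[c+1,m]$. For $R\subseteq N'$ and $\theta\in\Theta_m$, let
\[
H(R,\theta):=Q_R[N',N']-\theta e_me_m^\top,\qquad \psi(R,\theta):=b_c^2\left(H(R,\theta)^{-1}\right)_{c+1,c+1}.
\]
Inversion reverses the semidefinite order. Hence $\psi(R,\theta)$ is nondecreasing in $\theta$, and $0<\psi(R,\theta)\leq\psi(\emptyset,\bar\theta_m)=\bar\theta_c$. For $L\subseteq N_c$, eliminating $N'$ gives
\begin{equation}\label{eq:split}
f_m(L\cup R,\theta)=\det H(R,\theta)\cdot f_c\left(L,\psi(R,\theta)\right).
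\end{equation}

\begin{theorem}\label{thm:chain}
The efficient $k$-subsets of $N_m$ are totally ordered by $\preceq$. In particular, there are at most $k(m-k)+1$ of them.
\end{theorem}

\begin{proof}
The sum of the elements of a $k$-subset of $N_m$ takes $k(m-k)+1$ values and strictly increases with $\prec$. So it suffices to prove the first statement, which we do by induction on $m$. The case $m=1$ is trivial.

Suppose that $A$ is $\alpha$-optimal, $B$ is $\beta$-optimal, $|A|=|B|$, and $A$ and $B$ are incomparable. The difference $|A\cap N_i|-|B\cap N_i|$ takes both signs, changes by at most one at each step, and vanishes at $i=m$. So it vanishes at some index in $[1,m-1]$; let $c$ be the greatest one. Write $A=A'\cup A''$ and $B=B'\cup B''$, with $A',B'\subseteq N_c$ and $A'',B''\subseteq N'$.

By \eqref{eq:split}, $A'$ is $\psi(A'',\alpha)$-optimal and $B'$ is $\psi(B'',\beta)$-optimal in $N_c$. So $A'$ and $B'$ are comparable by induction. The sets $A''$ and $B''$ are comparable by the choice of $c$. Because $A$ and $B$ are incomparable, we may assume, exchanging their names if necessary, that
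\[
A'\prec B'\qquad\text{and}\qquad B''\prec A''.
\]

\noindent Claim 1: $\pi_c(A')<\pi_c(B')$ and $\psi(A'',\alpha)\leq\psi(B'',\beta)$.

The first inequality is \eqref{star}. By \eqref{star} again, $f_c(B',\cdot)/f_c(A',\cdot)$ is strictly increasing. It is at most $1$ at $\psi(A'',\alpha)$ and at least $1$ at $\psi(B'',\beta)$, which gives the second inequality.

\medskip
\noindent Claim 2: $\psi(B'',\beta)<\psi(A'',\beta)$.

Eliminating $N_c$ from $Q_{B'}[N_m,N_m]-\beta e_me_m^\top$ leaves the Jacobi matrix
\[
T:=H(\emptyset,\beta)-\frac{b_c^2}{\pi_c(B')}\,e_{c+1}e_{c+1}^\top .
\]
For $R\subseteq N'$, we have
\[
f_m(B'\cup R,\beta)=P_c(B')\det T_R,\qquad \frac{1}{(T_R^{-1})_{c+1,c+1}}=\frac{b_c^2}{\psi(R,\beta)}-\frac{b_c^2}{\pi_c(B')}.
\]
By the first identity, $B''$ maximizes $\det T_R$ among the sets of its cardinality. The claim now follows from the second identity and Lemma \ref{lem:shift}(ii).

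\medskip
The two claims give $\psi(A'',\alpha)<\psi(A'',\beta)$, and therefore $\alpha<\beta$. Consider the set $A'\cup B''$, which satisfies $A'\cup B''\prec A$. By \eqref{star}, the ratio $f_m(A,\cdot)/f_m(A'\cup B'',\cdot)$ is strictly increasing, and it is at least $1$ at $\alpha$. Hence
\begin{equation}\label{eq:contra}
f_m(A'\cup A'',\beta)>f_m(A'\cup B'',\beta).
\end{equation}
On the other hand, for $L\subseteq N_c$, \eqref{eq:split} gives
\[
\frac{f_m(L\cup A'',\beta)}{f_m(L\cup B'',\beta)}=\frac{\det H(A'',\beta)}{\det H(B'',\beta)}\cdot\frac{\pi_c(L)-\psi(A'',\beta)}{\pi_c(L)-\psi(B'',\beta)} .
\]
By Claim 2, this is a strictly increasing function of $\pi_c(L)$. It is at most $1$ for $L=B'$, because $B$ is $\beta$-optimal. So by Claim 1, it is less than $1$ for $L=A'$. This contradicts \eqref{eq:contra}.
\end{proof}

\begin{theorem}\label{thm:main}
For every positive-definite tridiagonal $Q$ and every $d>0$, \ref{DDF} can be solved with $\mathcal{O}(s^2(n-s)^2)$ arithmetic operations and comparisons. For rational data, all numbers that arise have polynomial size. In particular, \ref{MESP} is polynomially solvable when $C$ or $C^{-1}$ equals $Q^{-1}+\sigma^2I$.
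\end{theorem}

\begin{proof}
Suppose first that $G(Q)$ is connected. Negating a row and the matching column changes no principal minor, so we may assume that $Q$ is a Jacobi matrix. For $\theta\in\Theta_m$, let
\[
F_{m,k}(\theta):=\max\left\{f_m(S,\theta) ~:~ S\subseteq N_m,~|S|=k\right\},
\]
with $F_{0,0}:=1$. We want $F_{n,s}(0)$. Eliminating index $m$, and letting $x$ indicate whether $m\in S$, we obtain
\begin{equation}\label{eq:rec}
F_{m,k}(\theta)=\max_{x\in\{0,1\}}~(a_m+xd_m-\theta)\,F_{m-1,k-x}\!\left(\frac{b_{m-1}^2}{a_m+xd_m-\theta}\right),
\end{equation}
where a term is omitted if $k-x\notin[0,m-1]$.

Each $F_{m,k}$ is a maximum of affine functions, and by Theorem \ref{thm:chain} it has at most $k(m-k)+1$ linear pieces. We store them from left to right. The inner argument in \eqref{eq:rec} is a nondecreasing map from $\Theta_m$ into $\Theta_{m-1}$, and a piece $u-v\theta$ of $F_{m-1,k-x}$ is transformed into
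\[
\left((a_m+xd_m)u-b_{m-1}^2v\right)-u\theta .
\]
So one scan of a stored list gives the pieces of the corresponding term, in order. Merging the two lists, and joining adjacent pieces that coincide, gives $F_{m,k}$ in linear time. With each piece, we keep $x$ and a pointer to the piece that it came from, so that a set attaining it can be traced back.

We need only the $(s+1)(n-s+1)$ pairs $(m,k)$ with $0\leq k\leq s$ and $0\leq m-k\leq n-s$, and each costs $\mathcal{O}(s(n-s))$. The coefficients of a piece are the minors $P_m(S)$ and $P_{m-1}(S)$ of an actual set $S$, and each breakpoint is the intersection of two such lines. So all numbers have polynomial size.

If $G(Q)$ is disconnected, we solve each diagonal block for every budget that it can receive. With $\bar s:=\min\{s,n-s\}$, a block of order $n'$ costs $\mathcal{O}(\bar s^2n'^2)$. The total is $\mathcal{O}(\bar s^2n^2)$, and $\bar sn\leq2s(n-s)$. The usual knapsack recursion then divides the budget among the blocks in $\mathcal{O}(n^2)$ operations.

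The statement about \ref{MESP} follows from \eqref{eq:sylv} and the identity $z(C,s)=\ldet C+z(C^{-1},n-s)$.
\end{proof}

\begin{remark}
The noise level need not be given separately. If $G(Q)$ is the path on $n\geq3$ vertices and $C=Q^{-1}+\sigma^2I$, then the Markov property gives $\sigma^2=C_{22}-C_{12}C_{23}/C_{13}$.
\end{remark}

\section{Spiders}\label{sec:spiders}

The recursion \eqref{eq:rec} solves a path for all values of $\theta$ at once. This lets us attach the path to the rest of a graph. We use the following result of Ding, Johnson and Seymour \cite{DJS01}: a simple connected graph with $n\neq r+2$ vertices and at least $n+r(r-1)/2$ edges has a spanning tree with more than $r$ leaves.

\begin{theorem}\label{thm:spider}
Fix $r\geq3$. Then \ref{DDF} is polynomially solvable when $G(Q)$ has no $K_{1,r}$ minor and no cycle of length $r$ or more. This includes spiders with a constant number of legs, and all trees with a constant number of leaves.
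\end{theorem}

\begin{proof}
As before, components can be combined by a knapsack recursion. So we may assume that $G:=G(Q)$ is connected, and also that $n>r+2$. Every spanning tree of $G$ has fewer than $r$ leaves, because otherwise contracting its interior vertices gives a $K_{1,r}$ minor. Fix a spanning tree. By \cite{DJS01}, it has at most $r(r-1)/2$ fundamental cycles. They contain every vertex that lies on a cycle, so there are fewer than $r^3$ such vertices.

Let $Z$ be the nonempty set of vertices that lie on a cycle or have degree other than $2$. A vertex on no cycle has the same degree in $G$ as in the tree, so $|Z|<r^3+2r$. The components of $G-Z$ are paths, which we call \emph{threads}. Every edge meeting a thread is a bridge. Regarding each thread as an edge between its two neighbors gives a forest on $Z$, so there are fewer than $|Z|$ threads.

Fix a root in $Z$. Deleting a thread $Y$ from $G$ leaves two components: the \emph{near side} $X$, which contains the root, and the \emph{far side} $W$. Number $Y$ as $1,\ldots,m$, starting next to $W$. Eliminating both sides gives
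\[
\det Q_S=\det Q_S[W,W]\cdot\det Q_S[X,X]\cdot\det\left(Q_S[Y,Y]-\lambda e_1e_1^\top-\theta e_me_m^\top\right).
\]
Here $\lambda$ depends only on $S\cap W$, and $\theta$ depends only on $S\cap X$. Moreover, $0\leq\theta\leq\bar\theta$, where $\bar\theta$ is the value for $S\cap X=\emptyset$.

Given $S\cap W$, we run \eqref{eq:rec} on $Q[Y,Y]-\lambda e_1e_1^\top$, with terminal value $\bar\theta$, for all budgets. This is valid because $Q[Y,Y]-\lambda e_1e_1^\top-\bar\theta e_me_m^\top$ is a Schur complement of $Q_{S\cap W}\succ0$. Taking one set for each linear piece, we get a list of $\mathcal{O}(m^3)$ subsets of $Y$. Whatever $S\cap X$ may be, this list contains a best choice of $S\cap Y$ of each cardinality.

Order the threads by the sizes of their far sides. Then the far side of a thread consists of vertices of $Z$ and of earlier threads. We generate candidates by choosing $S\cap Z$ arbitrarily and then, thread by thread, choosing a member of the list determined by the earlier choices. There are $\mathcal{O}(n^{3|Z|})$ candidates, and we return the best one of cardinality $s$.

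To see that it is optimal, start from an optimal set and go through the threads in order. Replace the selection on each thread by a best member of its current list that has the same cardinality. No replacement decreases the objective or changes the list of an earlier thread. So we end with an optimal set that is a candidate.
\end{proof}

\section{Cycles and stars}\label{sec:cycles}

Without noise, cycles are no harder than paths. Indeed, \ref{MESP} for $Q^{-1}$ is equivalent to \ref{MESP} for $Q$ with budget $n-s$, and guessing one omitted index leaves a tridiagonal problem. We now show that noise changes this.

We reduce from the \emph{zero-sum problem}: given integers $t_1<\cdots<t_n$ and $0<s<n$, do some $s$ of the integers sum to zero? This problem is NP-complete, by reduction from exact cover by 3-sets \cite{GJ79}. Given $n$ distinct triples in $N_{3s}$, let $g(X):=\sum_{i\in X}(n+1)^i$, and assign to each triple $X$ the integer $s\,g(X)-g(N_{3s})$. These integers are distinct. Because there are no carries in base $n+1$, $s$ of them sum to zero exactly when their triples partition $N_{3s}$.

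Our constructions depend on small parameters, and the next lemma makes them effective.

\begin{lemma}\label{lem:small}
Let $g$ be a nonzero polynomial with integer coefficients whose absolute values sum to at most $B$. For $0<\varepsilon\leq1/B$, the sign of $g(\varepsilon)$ is the sign of the lowest-order nonzero coefficient of $g$.
\end{lemma}

\begin{proof}
If the lowest order is $p$, that term has absolute value at least $\varepsilon^p$. The others contribute at most $(B-1)\varepsilon^{p+1}<\varepsilon^p$.
\end{proof}

We apply the lemma to the numerators and denominators of a family of rational functions of $\varepsilon$. The family may be exponentially large, but it has a common, easily computed bound $B$ with polynomially many digits. For example, if $B_0\geq1$ is such a bound for each entry of an order-$n$ matrix, after clearing denominators, then $n!\,B_0^n$ is one for each minor. So when we require sign conditions to hold ``for small $\varepsilon$'', a suitable rational $\varepsilon$ can be computed in polynomial time.

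\begin{theorem}\label{thm:cycle}
\ref{MESP} is NP-hard for $C=Q^{-1}+I$, where $Q\succ0$ is tridiagonal apart from the corner entries $Q_{1n}=Q_{n1}$.
\end{theorem}

\begin{proof}
Take a zero-sum instance with $n\geq3$, and let $\varepsilon>0$. Let $\xi$ and $\zeta$ be standard normal variables, and let $W$ be a standard Brownian bridge on the real interval from $t_1$ to $t_n$, all independent. The variables $Z_i:=\xi+\sqrt{\varepsilon}\,t_i\zeta+\varepsilon W(t_i)$ have the covariance matrix $\hat K$ with
\[
\hat K_{ij}=1+\varepsilon t_it_j+\varepsilon^2\,\frac{(t_i-t_1)(t_n-t_j)}{t_n-t_1}\qquad(i\leq j).
\]
The pair $(Z_1,Z_n)$ has a nondegenerate Gaussian density $\phi$. Given this pair, the other variables are distributed as a scaled Brownian motion conditioned on these end values. So the density of $Z$ is proportional to
\[
\phi(y_1,y_n)\exp\left(\frac{1}{2\varepsilon^2}\left(\frac{(y_n-y_1)^2}{t_n-t_1}-\sum_{i=1}^{n-1}\frac{(y_{i+1}-y_i)^2}{t_{i+1}-t_i}\right)\right).
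\]
Hence $\hat K\succ0$, and $\hat K^{-1}$ is tridiagonal apart from its corners. Let
\[
w_i:=1-\tfrac12(s+1)\,\varepsilon t_i^2,\qquad K:=\Diag(w)\hat K\Diag(w),\qquad C:=K+I .
\]
For small $\varepsilon$, we have $w>0$, and $Q:=K^{-1}$ has the required form.

The entries of $C$ are polynomials in $\varepsilon$. Modulo $\varepsilon^2$, we have $K_{ij}\equiv w_iw_j+\varepsilon(w_it_i)(w_jt_j)$, which is a sum of two rank-one matrices. So for $|S|=s$, with all sums taken over $S$, Sylvester's identity gives
\begin{align*}
\det C[S,S]&\equiv\Big(1+\sum w_i^2\Big)\Big(1+\varepsilon\sum w_i^2t_i^2\Big)-\varepsilon\Big(\sum w_i^2t_i\Big)^2\\
&\equiv(s+1)\Big(1-\varepsilon\sum t_i^2\Big)\Big(1+\varepsilon\sum t_i^2\Big)-\varepsilon\Big(\sum t_i\Big)^2\\
&\equiv s+1-\varepsilon\Big(\sum t_i\Big)^2 \pmod{\varepsilon^2}.
\end{align*}
For small $\varepsilon$, therefore, $\det C[S,S]>s+1-\varepsilon/2$ if and only if $\sum_{i\in S}t_i=0$.
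\end{proof}

For stars, the hardness carries over from the noise-free problem.

\begin{proposition}\label{prop:star}
\ref{MESP} is NP-hard for $C=Q^{-1}+I$, where $Q\succ0$ and $G(Q)$ is a subgraph of a star.
\end{proposition}

\begin{proof}
By \cite[Theorem 3.1]{Ohs24}, it is NP-hard to find a greatest order-$k$ principal minor of a rational matrix $A\succeq0$ whose support graph lies in a star. We may assume that $A$ is integer and $0<k<n$. Let $Q:=\varepsilon A+\varepsilon^2I$, $s:=n-k$, and all $d_i:=1$. For $|S|=s$ and $\bar S:=N_n\setminus S$,
\[
\varepsilon^{-k}\det Q_S=\sum_{U\supseteq\bar S}\varepsilon^{|U|-k}\det(A+\varepsilon I)[U,U].
\]
This polynomial in $\varepsilon$ has the integer constant term $\det A[\bar S,\bar S]$. Its coefficients are nonnegative, and setting $\varepsilon=1$ shows that they sum to at most $\det(A+2I)$. For $\varepsilon:=1/(2\det(A+2I))$, it exceeds its constant term by at most $1/2$. So the complement of an optimal $S$ is optimal for $A$.
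\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal{G}$ be a minor-closed class of graphs, and consider \ref{MESP} for $C=Q^{-1}+\sigma^2I$, with $Q\succ0$, $\sigma>0$ and $G(Q)\in\mathcal{G}$. If $\mathcal{G}$ omits some star and also omits some cycle, then the problem is polynomially solvable. Otherwise, it is NP-hard.
\end{theorem}

\begin{proof}
In the first case, Theorem \ref{thm:spider} applies for some $r$. Otherwise, $\mathcal{G}$ contains all subgraphs of stars or all subgraphs of cycles, and Proposition \ref{prop:star} or Theorem \ref{thm:cycle} applies.
\end{proof}

\begin{remark}
Our reductions use numbers with polynomially many digits, so they do not establish strong NP-hardness. Also, we do not know the complexity for cycles when all off-diagonal entries of $Q$ are required to be nonpositive.
\end{remark}

\section{Unequal noise and masks}\label{sec:unequal}

We return to tridiagonal $Q\succ0$. Let $K:=Q^{-1}$ and $C:=K+\Diag(\nu)$, with noise variances $\nu_i>0$. Theorem \ref{thm:main} maximizes the mutual information for every $\nu$. By \eqref{eq:sylv}, however, the objective of \ref{MESP} has the additional factor $\prod_{i\in S}\nu_i$, and this breaks our proof of \eqref{eq:mono}. We can recover \eqref{eq:mono} from a condition on the data. Let
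\[
\eta_i:=\frac{K_{ii}}{\nu_i},\qquad \rho_i:=\frac{|K_{i,i+1}|}{\sqrt{K_{ii}K_{i+1,i+1}}}
\]
be the signal-to-noise ratios and the absolute correlations of neighbors. For $p>0$, we call the instance \emph{$p$-regular} if
\[
\rho_i^{\,p}\,\eta_i\leq\eta_{i+1}\quad\text{and}\quad\rho_i^{\,p}\,\eta_{i+1}\leq\eta_i\qquad(1\leq i<n).
\]
In other words, $\log\eta$ is $p$-Lipschitz when neighbors are placed at distance $-\log\rho_i$.

\begin{theorem}\label{thm:regular}
For $2$-regular instances, \ref{MESP} can be solved with $\mathcal{O}(s^2(n-s)^2)$ arithmetic operations and comparisons, on numbers of polynomial size.
\end{theorem}

\begin{proof}
As before, we may assume that $Q$ is a Jacobi matrix. Let $d_i:=1/\nu_i$ and $\bar\theta_n:=0$. We first show that, for the matrices $T$ to which Lemma \ref{lem:shift} was applied in Section \ref{sec:tri}, its conclusions hold for \emph{every} $V$. Optimality was used only to obtain \eqref{eq:mono}, so it is enough to verify that inequality and its mirror image.

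Part (i) was applied to $T=Q[N_m,N_m]-\theta e_me_m^\top$. For $i<m$, rows $1,\ldots,i$ of $T_V$ annihilate $y$, and the same rows of $Q$ annihilate column $i+1$ of $K$. Hence
\[
\frac{y_i}{y_{i+1}}=\frac{b_i}{\pi_i(V\cap N_i)}\leq\frac{b_i}{\pi_i(\emptyset)}=\frac{K_{i,i+1}}{K_{i+1,i+1}},
\qquad\text{so}\qquad
\frac{d_iy_i^2}{d_{i+1}y_{i+1}^2}\leq\frac{\rho_i^2\eta_i}{\eta_{i+1}}\leq1 .
\]

Part (ii) was applied to the matrix $T$ of Claim 2, where now $y$ is the minimizer subject to $y_{c+1}=1$. For $c<i<m$, rows $i+1,\ldots,m$ of $T_V$ annihilate $y$. So $y_{i+1}/y_i=\psi/b_i$, where $\psi\leq\bar\theta_i$ is the quantity $\psi(V\cap[i+1,m],\beta)$ for the split at $i$. Also, rows $i+1,\ldots,n$ of $Q$ annihilate column $i$ of $K$. Hence
\[
\frac{y_{i+1}}{y_i}\leq\frac{\bar\theta_i}{b_i}=\frac{K_{i,i+1}}{K_{ii}},
\qquad\text{so}\qquad
\frac{d_{i+1}y_{i+1}^2}{d_iy_i^2}\leq\frac{\rho_i^2\eta_{i+1}}{\eta_i}\leq1 .
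\]

Now multiply $f_m(S,\theta)$ by $\prod_{i\in S}\nu_i$, and define optimal and efficient sets accordingly. The right-hand side of \eqref{eq:split} gains the factor $\prod_{i\in R}\nu_i$. Each ratio in \eqref{star} and in the proof of Theorem \ref{thm:chain} gains a positive factor that is independent of $\theta$ and of $L$. So Theorem \ref{thm:chain} remains true. The algorithm of Theorem \ref{thm:main} then applies, with an additional factor $\nu_m^x$ in \eqref{eq:rec}.
\end{proof}

\begin{remark}
A \emph{mask} is a correlation matrix $M$, applied to a covariance matrix by the Hadamard product $\circ$ (see \cite{AL04,ATL23}). Suppose that all off-diagonal entries of $M$ equal $\mu\in(0,1)$. Then $K\circ M=\mu K+(1-\mu)(K\circ I)$ has the constant signal-to-noise ratio $\mu/(1-\mu)$. So Theorem \ref{thm:regular} solves \ref{MESP} for $K\circ M$ whenever $K^{-1}$ is tridiagonal.
\end{remark}

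Our last result shows that neither the equal variances of Theorem \ref{thm:main} nor the exponent $2$ of Theorem \ref{thm:regular} can be relaxed, unless $\mathrm{P}=\mathrm{NP}$. Its proof is in the Appendix.

\begin{theorem}\label{thm:two}
Fix $\delta>0$. Then \ref{MESP} is NP-hard for $C=Q^{-1}+\Diag(\nu)$ with $Q\succ0$ tridiagonal, even when the instance is $(2+\delta)$-regular and the $\nu_i$ take only two values, which are within a factor $1+\delta$ of each other.
\end{theorem}

\section*{Appendix: Deferred proof}

\subsection*{Proof of Theorem \ref{thm:two}}

We may assume that $1/\delta$ is an integer. Then the regularity conditions, raised to the power $2/\delta$, are inequalities between rational functions of the data. Fix a rational $\gamma\in(0,1)$ with $2(1+\gamma)/(1-\gamma)<2+\delta$.

Given a zero-sum instance, we construct a matrix of order $2n$, with budget $n$. Call $Y\subseteq N_n$ a \emph{solution} if $|Y|=s$ and $\sum_{i\in Y}t_i=0$. We choose three small parameters $\kappa$, $h$ and $\varepsilon$, in this order, each by Lemma \ref{lem:small}. In each step, the instance and the earlier parameters are treated as constants.

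\medskip
\noindent Step 1: weights. Let $w(\tau):=\tau^2/(1+\gamma\tau^4)$, and note that $w'(1)=2(1-\gamma)/(1+\gamma)^2\neq0$. Let $\tau_i:=1+\kappa t_i$, $w_i:=w(\tau_i)$ and $W:=s\,w(1)$. For $Y\subseteq N_n$, let
\[
\varphi(Y):=\Big(\sum_{i\in Y}w_i-W\Big)^2=\Big((|Y|-s)\,w(1)+\kappa\,w'(1)\sum_{i\in Y}t_i+\mathcal{O}(\kappa^2)\Big)^2 .
\]
For small $\kappa$, we have $\varphi(Y)<\kappa^3$ if $Y$ is a solution, and $\varphi(Y)>\kappa^3$ otherwise. We also have $0<\tau_1<\cdots<\tau_n$, and the numbers $\gamma_i:=\gamma\tau_i^4$ satisfy $\gamma_i<1$ and $2(1+\gamma_i)/(1-\gamma_i)<2+\delta$. Fix such a $\kappa$.

\medskip
\noindent Step 2: a quadratic problem. Let
\[
p_i:=1+\frac{h}{1+\gamma_i},\qquad q_i:=\frac{1+h}{p_i}=1+\frac{h\gamma_i}{1+\gamma_i}+\mathcal{O}(h^2),
\]
and define $u,v\in\mathbb{Q}^{2n}$ by
\[
u_{2i-1}:=\tau_i,\qquad v_{2i-1}:=1/\tau_i,\qquad u_{2i}:=p_i\tau_i,\qquad v_{2i}:=q_i/\tau_i .
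\]
Let $\hat K$ be symmetric, with $\hat K_{jk}:=u_jv_k$ for $j\leq k$. For small $h$, the ratios $u_j/v_j$ are positive and strictly increasing. So $\hat K$ is a diagonal scaling of the covariance matrix of Brownian motion at the times $u_j/v_j$. Hence $\hat K\succ0$, and $\hat K^{-1}$ is tridiagonal.

The diagonal of $\hat K$ alternates between $1$ and $1+h$. The correlations of neighbors satisfy $\rho_{2i-1}^2=q_i/p_i$, and $\rho_{2i}\to\tau_i/\tau_{i+1}<1$ as $h\to0$. Therefore
\[
\frac{\log(1+h)}{-\log\rho_{2i-1}}\to\frac{2(1+\gamma_i)}{1-\gamma_i}<2+\delta,\qquad \frac{\log(1+h)}{-\log\rho_{2i}}\to0,
\]
and for small $h$,
\begin{equation}\label{eq:strict}
\rho_j^{\,2+\delta}(1+h)<1\qquad(1\leq j<2n).
\end{equation}

Let $A:=\hat K\circ\hat K$, let $g_i:=e_{2i}-e_{2i-1}$, and let $x^0$ be the indicator vector of the odd indices. For $x\in\{0,1\}^{2n}$, define
\[
E(x):=(x-x^0)^\top A(x-x^0)+\sum_{i=1}^n\Big(4\gamma h^2(w_i^2-2Ww_i)-g_i^\top Ag_i\Big)x_{2i}+4\gamma h^2W^2 .
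\]
Suppose first that $x$ selects exactly one index from each pair $\{2i-1,2i\}$. Then $x=x^0+\sum_{i\in Y}g_i$ for some $Y\subseteq N_n$, and we say that $x$ \emph{encodes} $Y$. For $i<j$,
\[
g_i^\top Ag_j=\tau_i^2(p_i^2-1)\cdot\frac{q_j^2-1}{\tau_j^2}=4\gamma h^2w_iw_j+\mathcal{O}(h^3),
\]
and so $E(x)=4\gamma h^2\varphi(Y)+\mathcal{O}(h^3)$.

For any other $x$, the vector $y$ with $y_i:=x_{2i-1}+x_{2i}-1$ is nonzero. As $h\to0$, we have $g_i^\top Ag_i\to0$ and $E(x)\to y^\top A^0y$, where $A^0$ is symmetric with $A^0_{ij}=\tau_i^2/\tau_j^2$ for $i\leq j$. This is again a scaled Brownian covariance matrix, so the limit is positive.

Let $\omega:=4\gamma h^2\kappa^3$. For small $h$, we conclude that $E(x)<\omega$ if $x$ encodes a solution, and $E(x)>\omega$ otherwise. Fix such an $h$, and expand $E(x)=x^\top Ax-\ell^\top x+E_0$.

\medskip
\noindent Step 3: the covariance matrix. Let $\Lambda$ and $\Delta$ be diagonal, with
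\[
\Lambda_{jj}:=1+\frac{\varepsilon\ell_j}{4\hat K_{jj}},\qquad \Delta_{jj}:=1-\frac{\varepsilon\hat K_{jj}}{2}+\frac{\varepsilon^2\hat K_{jj}^2}{8},
\]
and let $C:=\Delta(I+\varepsilon\Lambda\hat K\Lambda)\Delta$. Then $C=K+\Diag(\nu)$, with $K:=\varepsilon\Delta\Lambda\hat K\Lambda\Delta$ and $\nu_j:=\Delta_{jj}^2$.

For small $\varepsilon$, the matrix $K$ is positive definite, has a tridiagonal inverse, and has the same correlations as $\hat K$. The $\nu_j$ take two values, and both tend to $1$. Also $\eta_j=\varepsilon\Lambda_{jj}^2\hat K_{jj}$, so $\eta_{j+1}/\eta_j\to(1+h)^{\pm1}$. By \eqref{eq:strict}, the instance is $(2+\delta)$-regular for small $\varepsilon$.

Let $x$ be the indicator vector of a set $S$. We have $2\log\Delta_{jj}=-\varepsilon\hat K_{jj}+\mathcal{O}(\varepsilon^3)$. The expansion $\ldet(I+X)=\operatorname{tr}X-\frac12\operatorname{tr}X^2+\mathcal{O}(\|X\|^3)$ gives
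\[
\ldet(I+\varepsilon\Lambda\hat K\Lambda)[S,S]=\varepsilon\sum_{j\in S}\hat K_{jj}+\frac{\varepsilon^2}{2}\left(\ell^\top x-x^\top Ax\right)+\mathcal{O}(\varepsilon^3).
\]
The first-order terms cancel in $\ldet C[S,S]$, and so
\[
\det C[S,S]=1-\frac{\varepsilon^2}{2}\left(E(x)-E_0\right)+\mathcal{O}(\varepsilon^3).
\]
For small $\varepsilon$, this exceeds $1-\varepsilon^2(\omega-E_0)/2$ exactly when $x$ encodes a solution. Every encoding vector has $n$ ones, so solving \ref{MESP} with budget $n$ decides the zero-sum instance. \hfill$\square$

\end{document}
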